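# Extensive rearrangements and hidden freezing in typical white solutions of constraint satisfaction problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyond the rigidity transition, unfrozen solutions of a random constraint satisfaction problem are usually identified by the whitening test. We study a solution drawn uniformly from those that pass this test, in random $K$-SAT, NAE-SAT and hypergraph bicoloring with independent constraints. Above an explicit threshold, which matches the rigidity threshold for large $K$, a positive fraction of its variables need rearrangements of order $N$. The white solutions with bounded rearrangements form an exponentially small minority. This holds for every $K\ge3$ whenever white solutions exist, with a restriction on the imbalance of the colors in bicoloring. For large $K$ we also prove that the sampled solution lies in a single-flip cluster with a fraction $1-O(1/K)$ of frozen variables, except with a probability that vanishes as $K\to\infty$. In $K$-SAT and NAE-SAT this holds from $1+\varepsilon$ times the rigidity density. In bicoloring it holds from a constant multiple of that density to almost half the satisfiability threshold.

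## I. Introduction and motivations

Dall'Asta, Ramezanpour and Zecchina [1] found that reinforced Belief Propagation solves the bicoloring problem at densities where the dominant clusters are frozen. Its outputs passed the whitening test. After estimating their entropy, the authors assigned them to the most probable unfrozen clusters.

This suggests a general description of non-Gibbs solutions: restrict the uniform measure to the solutions that pass the test. One would hope that the restricted measure keeps, beyond rigidity, the flexibility that typical solutions have below it.

We prove a lower bound that rules this out. A typical white solution beyond rigidity stops being white when a bounded number of random constraints are added, even though it satisfies them. Its rearrangements are extensive. For large $K$ its cluster is usually frozen. Flexible solutions do exist at these densities, but they are exponentially rare even among white solutions.

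The argument rests on one observation. Adding a constraint can only reduce the number of white solutions, so it raises the probability of each one that survives. Constraints that do not destroy whiteness must therefore be present at least at their natural rate. Beyond rigidity that rate produces a frozen core. Hence a positive fraction of the absent constraints must each be able to destroy whiteness.

Section II reviews earlier work and Section III states the results. Section IV develops the observation above. Sections V and VI apply it to rearrangements and to frozen variables, and Section VII lists what remains open. The appendices contain the estimates on cores and on the number of white solutions.

## II. Whitening, rearrangements and freezing

A *cluster* is a connected component of the solutions under single flips. A variable is *frozen* if it is constant on the cluster. A *rearrangement* of a variable is a path of single flips, through solutions, that changes it. Semerjian [2] related freezing to the divergence of rearrangements.

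Whitening [3,4] gives a sufficient condition for freezing: variables that it fails to remove are frozen. The condition is known not to be necessary [5]. In particular, Li, Ma and Zhou [6] studied variables frozen by frustration along loops.

For typical solutions, however, the test is accurate. Molloy and Restrepo [7] proved for NAE-SAT and bicoloring with $K\ge30$ that, in the range of densities they cover, it identifies the frozen variables up to $o(N)$ errors. They also showed that rearrangements are small below rigidity. For $K$-SAT with large $K$, Wang, Yin, Yu and Zhang [8] proved that typical solutions have logarithmic rearrangements below rigidity.

Beyond rigidity, white solutions are exponentially rare and these theorems do not describe them. The closest work is the cavity calculation of Braunstein, Dall'Asta, Semerjian and Zdeborová [9]. They computed the entropy of white solutions by letting the number of whitening rounds diverge, and predicted that such solutions persist to half the satisfiability threshold. They use "white" and "unfrozen" as synonyms. We know of no earlier rigorous result on the geometry of a uniformly random white solution beyond rigidity.

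## III. Definition of the problem and main results

There are $N$ Boolean variables, with $N$ even. Each constraint acts on $K\ge3$ distinct variables.

- In $K$-SAT it forbids one assignment of these variables.
- In NAE-SAT it forbids two complementary assignments.
- In bicoloring it forbids the two constant assignments.

We call the first two models *signed*. The instance $G$ contains each possible constraint independently with probability

$$p=\lambda\,(K-1)!\,N^{1-K}\quad\text{(signed)},\qquad p=\lambda\,(K-1)!\,(N/2)^{1-K}\quad\text{(bicoloring)}.$$

The mean degree tends to $2^{K-1}\lambda$, or to $2^K\lambda$ in $K$-SAT. For large $K$, satisfiability ends at $\lambda\sim K\ln2$. We keep $K$ and $\lambda$ fixed as $N\to\infty$, write w.h.p. for probability $1-o(1)$, and omit irrelevant roundings.

Fix an assignment $\sigma$. A satisfied constraint is *critical for $i$* if flipping $i$ alone violates it. No constraint is critical for two variables. Let $V_i$ consist of all the other variables in the signed models, and of the variables of the opposite color in bicoloring. Each $(K-1)$-subset of $V_i$ gives exactly one possible constraint critical for $i$.

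Whitening places stars on variables one at a time. A variable is *eligible* if every constraint critical for it already contains a star. A sequence of distinct variables is *legal* if each is eligible in its turn. Stars never destroy eligibility, so all maximal legal sequences star the same set.

The solution is *white* if this set contains every variable. Otherwise the unstarred variables form a *core*: a nonempty set in which each variable has a critical constraint lying inside the set.

For a white solution, let $R_i$ be the length of a shortest legal sequence containing $i$. Along a path of solutions, the variables listed in order of their first flip form a legal sequence. Thus **every rearrangement of $i$ flips at least $R_i$ distinct variables**.

The relevant threshold is

$$\lambda_r=\inf_{0<\theta<1}\frac{-\ln(1-\theta)}{\theta^{K-1}}=(1+o_K(1))\ln K .$$

For NAE-SAT and bicoloring, the rigidity threshold of [7] is $(1-2^{1-K})\lambda_r$ in our units.

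**The experiment.** Draw $G$. If it has white solutions, draw $\sigma$ uniformly among them. Every event concerning $\sigma$ includes the event that $\sigma$ exists.

For $\lambda>\lambda_r$ we call every assignment of a signed model *admissible*. In bicoloring, fix $m_0\in(0,1)$ with $\lambda(1-m_0)^{K-1}>\lambda_r$. A coloring with classes of sizes $(1\pm m)N/2$ is admissible if $|m|\le m_0$.

**Theorem 1 (fragility).** *Let $K\ge3$ and $\lambda>\lambda_r$. There is $c>0$ such that the following holds for large $N$ and all $t\ge0$. Draw each possible constraint afresh with probability $1-e^{-pt}$, and add to $G$ those drawn that $\sigma$ satisfies. Then*

$$\mathbb P(\sigma\text{ is admissible and remains white})\le e^{-cNt}.$$

*The same holds if "white" is replaced, in both the experiment and the conclusion, by "in a cluster with no frozen variable".*

For $t=k/N$ the expected number of added constraints is $O(k)$.

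Put $\gamma=(12\lambda)^{-1/(K-2)}$ and fix $0<\gamma'<\gamma$. For $\lambda_r<\lambda\le K$ we have $\gamma=1-O(\ln K/K)$. Call a white solution *$s$-flexible* if at most $\gamma'N$ variables have $R_i>s$.

**Theorem 2 (extensive rearrangements).** *Let $K\ge3$ and $\lambda>\lambda_r$. There are $c>0$ and a property $\mathcal G$ of the instance, holding w.h.p., such that for large $N$ and all $s\ge1$,*

$$\mathbb P(\mathcal G,\ \sigma\text{ is admissible and }s\text{-flexible})\le2e^{-cN/s}.$$

Taking $s=\delta N$ gives rearrangements of order $N$, with exceptional probability $2e^{-c/\delta}+o(1)$. For $s=o(N)$, Markov's inequality shows that w.h.p. the admissible $s$-flexible solutions form a fraction at most $e^{-cN/(2s)}$ of the white solutions.

The threshold is nearly optimal. For NAE-SAT and bicoloring with $K\ge30$, the results of [7], stated there for a fixed number of constraints, give small rearrangements when $\lambda<(1-2^{1-K})\lambda_r$.

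**Theorem 3 (hidden freezing).** *Fix $0<\varepsilon<1/2$. There are $c,C,X>0$, depending only on $\varepsilon$, such that the following holds for large $K$. Let $P$ be the probability that the cluster of $\sigma$ has fewer than $(1-X/K)N$ frozen variables.*

*(a) In the signed models, if $\lambda\ge(1+\varepsilon)\ln K$, then $P\le e^{-c\lambda}+o(1)$.*

*(b) In bicoloring, if $C\ln K\le\lambda\le(\frac12-\varepsilon)K\ln2$, then $P\le C\lambda^{-3}+o(1)$.*

For small $K$ there may be no white solutions above $\lambda_r$. The next auxiliary statement shows that for large $K$ the theorems apply on a wide interval. Its range for NAE-SAT and bicoloring is the one predicted in [9].

**Proposition 4.** *Fix $0<\varepsilon<1/2$, let $K$ be large, and let $0<\lambda\le(\frac12-\varepsilon)K\ln2$.*

*(a) In NAE-SAT and bicoloring, w.h.p. at least $2^Ne^{-3\lambda N/K}$ solutions whiten in a number of parallel rounds independent of $N$. In $K$-SAT such solutions exist w.h.p. on the lower half of this interval.*

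*(b) In bicoloring, w.h.p. all but an exponentially small fraction of the white solutions have $|m|\le2/K$.*

If also $\lambda\ge9\ln K$, we may take $m_0=2/K$. Almost every white bicoloring is then admissible.

If $i$ is starred within $T$ parallel rounds, then $R_i$ is at most the size of its neighborhood of radius $T$. So w.h.p. the solutions in (a) are $s$-flexible for a constant $s$. By Theorem 2, they are exponentially outnumbered by the other white solutions.

## IV. Adding constraints: a large deviation study

Let $Z(G)$ be the number of white solutions. The experiment gives the pair $(G,\sigma)$ the weight

$$\mu(G,\sigma)=\frac{\mathbb P(G)}{Z(G)}$$

if $\sigma$ is white in $G$, and zero otherwise. The total weight is at most one.Deleting constraints preserves whiteness, so $Z$ decreases when constraints are added. Therefore, if $H$ is disjoint from $G$ and $\sigma$ is white in $G\cup H$,

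$$\mu(G\cup H,\sigma)\ \ge\ \Big(\frac p{1-p}\Big)^{|H|}\mu(G,\sigma).\tag{1}$$

Fix an admissible $\sigma$, and let $\mathcal K$ be the set of all possible constraints that are critical under $\sigma$. Let $A$ contain each member of $\mathcal K$ independently with probability $p$. Let $d(A)$ be the least number of constraints whose deletion from $A$ makes $\sigma$ white. Appendix A proves the following.

**Lemma 5.** *If $\lambda>\lambda_r$, there is $c>0$ such that $\mathbb E\,d(A)\ge cN$ for large $N$, uniformly in admissible $\sigma$.*

We combine this with a differential inequality in the spirit of Russo's formula [10] and a standard sequential coupling.

**Proof of Theorem 1.** Give each possible constraint an independent exponential clock of rate $p$. Let $Q_t$ consist of the members of $\mathcal K$ whose clocks ring by time $t$. Set

$$\psi_t(G)=\mathbb P(\sigma\text{ is white in }G\cup Q_t),\qquad h(t)=\sum_G\mu(G,\sigma)\psi_t(G).$$

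We may assume $h(0)>0$, and then $h(t)>0$. Define the probability law $\nu(G)=\mu(G,\sigma)\psi_t(G)/h(t)$. On its support put

$$e_a(G)=1-\frac{\psi_t(G\cup\{a\})}{\psi_t(G)}\in[0,1].$$

This vanishes when $a\in G$. The backward equation for the clocks gives

$$-\frac{h'(t)}{h(t)}=p\sum_{a\in\mathcal K}\mathbb E_\nu e_a.\tag{2}$$

For $a\in\mathcal K\setminus G$, Eq. (1) gives

$$\nu(G\cup\{a\})\ge\frac p{1-p}\,(1-e_a(G))\,\nu(G).\tag{3}$$

Reveal $G\cap\mathcal K$ under $\nu$, one possible constraint at a time. Given what precedes $a$, let $q_a$ be the conditional probability that $a\in G$, and let $\bar e_a$ be the conditional mean of $e_a$. Summing (3) over the instances that agree with this history and omit $a$ yields

$$q_a\ge\frac p{1-p}(1-q_a-\bar e_a),\qquad\text{that is,}\qquad q_a\ge p-p\,\bar e_a.$$

Now take independent uniform numbers $u_a\in[0,1]$. Put $a$ in $G$ when $u_a<q_a$, and in $A$ when $u_a<p$. This couples the two laws with

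$$\mathbb E|A\setminus G|\le p\sum_{a\in\mathcal K}\mathbb E_\nu e_a.$$

Since $\sigma$ is white in $A\cap G$, we have $|A\setminus G|\ge d(A)$. Lemma 5 and Eq. (2) give $h(t)\le e^{-cNt}h(0)$. Adding the noncritical constraints as well cannot restore whiteness. Summing over admissible $\sigma$ proves the claim.

We used only that the property implies whiteness and is preserved when constraints are deleted. Lying in a cluster with no frozen variable has both features. ∎

## V. Rearrangements in white solutions

If most variables had short legal sequences, a few new constraints would disturb few of them. Any resulting core would be small, and small cores do not exist.

**Lemma 6.** *Suppose each constraint is present independently with probability at most $2p$. Then w.h.p. no assignment has a core of size at most $\gamma N$.*

This is proved in Appendix A.

**Proof of Theorem 2.** Let $G'$ consist of all constraints whose clocks ring by time $1$. Say that $G$ has property $\mathcal G$ if, with probability at least $3/4$ over $G'$, the union $G\cup G'$ satisfies the conclusion of Lemma 6. By Markov's inequality, $\mathcal G$ holds w.h.p.

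Suppose that $\mathcal G$ holds and $\sigma$ is $s$-flexible. Put

$$\eta=\gamma-\gamma',\qquad \Lambda=2^{K-1}\lambda,\qquad t=\frac{\eta}{4\Lambda s}\le1.$$

In all three models $p\binom{|V_i|}{K-1}\le\Lambda$.

For each $i$ with $R_i\le s$, fix a shortest legal sequence containing $i$. It stays legal unless $Q_t$ has a constraint critical for one of its variables. That event has probability at most $s\Lambda t=\eta/4$. So, with probability at least $3/4$, at most $\eta N$ of these sequences are spoiled.

In that case at most $\gamma N$ variables remain unstarred in $G\cup Q_t$. With probability at least $3/4$ there is no core so small, because $Q_t\subseteq G'$. Hence $\psi_t(G)\ge1/2$.

The probability in the theorem is therefore at most twice that in Theorem 1. Since $t$ is a constant multiple of $1/s$, the result follows. ∎

## VI. Frozen variables in white solutions

Let $\sigma$ be white. The *canonical order* is the legal sequence that always stars the eligible variable of least index.

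For a variable $v$, run whitening with $v$ forbidden to receive a star. Let $E_v$ be the starred set and $C_v$ its complement. Every variable of $C_v\setminus\{v\}$ has a critical constraint inside $C_v$. Consequently $v$ is the first variable of $C_v$ in any legal sequence that meets $C_v$.

Call $v$ *essential* if $|E_v|\le XN/K$. We first show that many variables are essential, and then that one of them is usually frozen.

### A. Essential variables

Fix an integer $j$. Let $S_v$ be the first $j$ variables starred by the canonical rule with $v$ forbidden, or all of $E_v$ if it has fewer. Let $\mathcal K_v$ be the set of possible constraints critical for $v$ that meet $E_v$ but not $S_v$.

**Lemma 7.** *For every $v$ and $r>0$,*

$$\mathbb P\big(v\text{ is among the first }j\text{ in the canonical order, and }p|\mathcal K_v|\ge r\big)\le e^{-r}.$$

*Proof.* If $v$ is among the first $j$, its predecessors lie in $S_v$. Every constraint of $G$ critical for $v$ then meets $S_v$, so $G\cap\mathcal K_v=\varnothing$.

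Adding any $H\subseteq\mathcal K_v$ preserves whiteness. Indeed, star $E_v$ first. Then $v$ is eligible in $G$, since $\sigma$ is white, and each constraint of $H$ contains a star. Summing (1) over $H$ gives

$$\sum_{H\subseteq\mathcal K_v}\mu(G\cup H,\sigma)\ge(1-p)^{-|\mathcal K_v|}\mu(G,\sigma)\ge e^r\mu(G,\sigma).$$

The sets $E_v$, $S_v$ and $\mathcal K_v$ do not depend on which constraints critical for $v$ are present. Hence the families on the left are disjoint for different pairs $(G,\sigma)$ in the event. Their total weight is at most one. ∎

### B. Traps

Assume $K\ge4$ and fix $\ell\ge1$. Take an essential variable $v=w_0$. Take variables $w_1,\dots,w_\ell$ such that each $w_{j+1}$ precedes $w_j$ in the canonical order. A *trap* $H$ consists of $\ell+1$ new constraints:

- for $0\le j<\ell$, a constraint $a_j$ that is critical for $w_j$ and contains $w_{j+1}$;
- a constraint $b$, containing $v$ and $w_\ell$, that is violated when exactly these two variables are flipped.

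The other $K-2$ variables of each constraint are taken from $C_v\setminus\{v\}$. All the chosen variables must be distinct and at mutual distance greater than $\ell+1$ in $G$.

A trap is a frustrated loop of the kind discussed in [6]. It has two effects.

*It preserves whiteness.* The constraint $b$ is satisfied and not critical, and the canonical order remains legal after adding the $a_j$.

*It freezes $C_v$.* The first variable of $C_v$ to flip must be $v$. Just after that flip, the constraints $a_0,\dots,a_{\ell-1}$ require all of $w_1,\dots,w_\ell$ to differ from $\sigma$. Then $b$ is violated.

The next lemma is a local modification argument, analogous to those used for enhancements in percolation [11].

**Lemma 8.** *Let $\mathcal U$ be a set of pairs $(G,\sigma)$ in which $\sigma$ is white and its cluster has fewer than $(1-X/K)N$ frozen variables. Suppose each pair has at least $\Gamma p^{-\ell-1}$ traps. Then $\mu(\mathcal U)\le1/\Gamma$.*

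*Proof.* By (1), it suffices to show that the map $(G,\sigma,H)\mapsto(G\cup H,\sigma)$ is injective. Suppose $(G^*,\sigma)$ has preimages with traps $H_1\ne H_2$. Let $v_1,v_2$ be their essential variables, and $C_1,C_2$ the corresponding sets $C_v$.

Each trap forms a cycle of $\ell+1$ constraints. By the distance condition, any cycle of this length in $G^*$ that uses a constraint of $H_1$ lies within $H_1$. Hence $H_1$ and $H_2$ have no constraint in common.

The instance $G^*\setminus H_1$ therefore contains $H_2$. It does not freeze all of $C_2$, since the pair belongs to $\mathcal U$. So some variable of $C_2\setminus\{v_2\}$ must lose its critical constraints inside $C_2$ when $H_1$ is deleted. Thus some $a_j\in H_1$ lies inside $C_2$, and in particular its variable $w_{j+1}$ belongs to $C_2$.

Take any complete legal sequence in $G^*$. In it, $v_2$ comes no later than $w_{j+1}$. Also, $v_1$ is the first variable of $C_1$. The constraints of $H_1$ then force $w_1$ to precede $v_1$, $w_2$ to precede $w_1$, and so on. Hence $v_2$ strictly precedes $v_1$. By symmetry $v_1$ strictly precedes $v_2$, a contradiction. ∎

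W.h.p. all degrees in $G$ are at most $\ln N$. Balls of fixed radius then have polylogarithmic size. The distance condition thus removes only a fraction $o(1)$ of the choices counted below.

### C. The case of random signs

**Proof of Theorem 3(a).** Put $x=\varepsilon/16$, $n=xN/K$ and $X=2\ln(16/\varepsilon)$. Apply Lemma 7 with $j=2n$. If $v$ is not essential, then

$$p|\mathcal K_v|\ge\lambda\Big[\Big(1-\frac{2x}K\Big)^{K-1}-\Big(1-\frac XK\Big)^{K-1}\Big]-o(1)\ge\Big(1-\frac\varepsilon4\Big)\lambda.$$

By Markov's inequality, the probability that more than $n/2$ of the first $2n$ variables are not essential is at most

$$\frac{2K}x\,e^{-(1-\varepsilon/4)\lambda}\le\frac2x\,e^{-\varepsilon\lambda/4}.\tag{4}$$

Here we used $\ln K\le\lambda/(1+\varepsilon)\le(1-\varepsilon/2)\lambda$.

Outside this event, at least $n/2$ essential variables $v$ occupy positions $n+1,\dots,2n$. Any $\ell$ of the first $n$ variables, in reverse order, can serve as $w_1,\dots,w_\ell$. For each constraint of the trap, the number of ways to complete it satisfies

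$$p\binom{|C_v|-1}{K-2}\ge\frac{\lambda Ke^{-X}}{2N}=\frac yn,\qquad y=\frac{\lambda xe^{-X}}2.$$

Take $\ell=\lfloor y/2\rfloor$. For large $K$, the number of traps multiplied by $p^{\ell+1}$ is at least

$$(1-o(1))\,\frac n2\binom n\ell\Big(\frac yn\Big)^{\ell+1}=(1-o(1))\frac{y^{\ell+1}}{2\,\ell!}\ge2^\ell.$$

Lemma 8 and Eq. (4) give $P\le2^{-\ell}+(2/x)e^{-\varepsilon\lambda/4}+o(1)$, as required. ∎

### D. The case of bicoloring

Here consecutive variables $w_j$ must have opposite colors, so both colors must appear early. Put $n=N/K$. Appendix B proves the following.

**Lemma 9.** *For each $x\ge1$ there are constants $Y(x)\ge2x$ and $C(x)$ with the following property. Let $K$ be large and $C(x)\ln K\le\lambda\le(\frac12-\varepsilon)K\ln2$. Then w.h.p. $\sigma$ has $|m|\le2/K$, and every legal sequence of length $Y(x)n$ contains at least $xn$ variables of each color.*

**Proof of Theorem 3(b).** Put $Y_1=Y(1)$, $Y_2=Y(Y_1+1)$ and $X=Y(Y_2+2)$. Assume the three corresponding conclusions of Lemma 9.

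Cut the start of the canonical order into three blocks, ending at positions $Y_1n$, $Y_2n$ and $(Y_2+1)n$. Each of the first two blocks contains at least $n$ variables of each color.

Use Lemma 7 with $j=(Y_2+1)n$. If $v$ is not essential, then $E_v\setminus S_v$ contains $n$ variables of $V_v$. Counting constraints that contain exactly one of these and avoid $S_v$ gives

$$p|\mathcal K_v|\ge p\,n\binom{|V_v|-(Y_2+2)n}{K-2}\ge c_1\lambda,$$

with an absolute constant $c_1>0$. Except with probability $2Ke^{-c_1\lambda}$, the third block therefore contains at least $n/2$ essential variables. For $C$ large this probability is at most $\lambda^{-3}$.

Take $\ell=2$ and choose such a $v$. Choose $w_1$ of the opposite color in the second block, and $w_2$ of the same color as $v$ in the first. The constraint $b$ consists of $v$, $w_2$ and $K-2$ variables of the opposite color.

Each color has at least $N/2-(X+1)n$ variables in $C_v$. So each of the three constraints can be completed in at least $c_2\lambda/(np)$ ways, with an absolute constant $c_2>0$. Lemma 8 applies with $\Gamma=(c_2\lambda)^3/3$. ∎

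## VII. Conclusion

Beyond rigidity, being typical among white solutions is incompatible with having small rearrangements. An algorithm whose outputs are admissible and whiten in a bounded number of rounds is confined to an exponentially small part of the white solutions. A sampler of white solutions would, for large $K$ and in the ranges of Theorem 3, usually land in a frozen cluster.

Three limits should be stated.

- The failure probability in Theorem 3 vanishes as $K$ grows. We have not shown that it vanishes as $N\to\infty$ at fixed $K$.
- Our clusters and rearrangements use single flips. Larger subextensive moves are not covered.
- Equation (1) uses independent constraints. The regular hypergraphs simulated in [1] would need another argument, and we make no claim about the particular solutions found there.

## Appendix A: Cores

**Proof of Lemma 5.** Let $\lambda'=\lambda$ in the signed models and $\lambda'=\lambda(1-m_0)^{K-1}$ in bicoloring. Since $\lambda'>\lambda_r$, there is $\theta\in(0,1)$ with $e^{-\lambda'\theta^{K-1}}<1-\theta$.

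Generate $A$ by giving each member of $\mathcal K$ a Poisson multiplicity of mean $-\ln(1-p)$. Repetitions do not affect whitening. Each variable $i$ then has an independent Poisson number of critical constraints, of mean at least $\lambda'-o(1)$. Their other variables form independent uniform $(K-1)$-subsets of $V_i$.

Run canonical whitening, revealing only which constraints contain each new star. A constraint of $i$ not yet hit remains uniform on the unstarred part of $V_i$, independently of the others.

The process can therefore be generated as follows. Give each constraint of $i$ an independent uniform $(K-1)$-subset of $\{1,\dots,|V_i|\}$. Declare it hit when the number of stars in $V_i$ reaches the minimum of that subset.

Call $i$ *quick* if all its minima are at most $(1-\theta)|V_i|+2$. These events are independent, with probabilities at most $e^{-\lambda'\theta^{K-1}}+o(1)$.

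Suppose whitening succeeds. Stop it when a fraction $1-\theta$ of some class is first starred, where a class is a color class in bicoloring and the whole set otherwise. All starred variables of this class are quick. Chernoff's inequality gives

$$\mathbb P(d(A)=0)\le e^{-c_3N}$$

for some $c_3>0$.

Every $A$ with $d(A)\le\delta N$ arises from one with $d=0$ by adding at most $\delta N$ constraints. Since $p|\mathcal K|\le\Lambda N$, with $\Lambda=2^{K-1}\lambda$,

$$\mathbb P(d(A)\le\delta N)\le e^{-c_3N}\sum_{j\le\delta N}\frac{(2\Lambda N)^j}{j!}\le e^{-c_3N}\Big(\frac{2e\Lambda}\delta\Big)^{\delta N}.$$

This tends to zero for small $\delta$. ∎

**Proof of Lemma 6.** Fix $j$ variables and their values. In a signed model they form a core with probability at most $[2\lambda(j/N)^{K-1}]^j$.

In bicoloring, with color counts $j_0+j_1=j$, the bound is

$$(2\lambda)^j\big[(2j_1/N)^{j_0}(2j_0/N)^{j_1}\big]^{K-1}.$$

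This is no larger, by the weighted AM–GM inequality and $4j_0j_1\le j^2$.

The expected number of small cores is thus at most

$$\sum_{1\le j\le\gamma N}\big[4e\lambda(j/N)^{K-2}\big]^j.$$

Each term tends to zero and is at most $(e/3)^j$. The sum tends to zero by dominated convergence. ∎

## Appendix B: The number of white solutions

**Proof of Proposition 4(a).** We use a weighted second moment, following the method of Achlioptas and Peres [12].

Consider NAE-SAT or bicoloring. We may embed $G$ in a Poisson collection of uniform ordered $K$-tuples, with repeated variables allowed. The mean number of tuples is $\alpha N$, where $\alpha=(1+o(1))2^{K-1}\lambda/K$. Signs are uniform in NAE-SAT and positive in bicoloring.

*Types.* Let $T=\lceil2\ln K/\varepsilon\rceil$. Split the variables into types $0,\dots,T$ of even sizes $\pi_tN$, with $\pi_t=\varepsilon/K+O(1/N)$ for $t<T$. Let $\mathcal B$ be the set of assignments balanced within each type. Then $|\mathcal B|=2^{N-o(N)}$.

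Given the types of a tuple, let $F\subset\{\pm1\}^K$ consist of the following patterns of literal values:

- the two constant patterns;
- the patterns critical at a position whose type is minimal in the tuple.

An assignment avoiding $F$ on every tuple is a solution. It whitens type by type in $T+1$ rounds.

*Weights.* The set $F$ is invariant under global flip and has uniform measure at most $\omega=(2K+2)2^{-K}$. Write $\chi_S$ for the product of the coordinates in $S$. Put $U=-1$ on $F$, and $U=\sum_{|S|\in\{0,2\}}c_S\chi_S$ off $F$.

We require $\mathbb E[U\chi_S]=0$ for $|S|\in\{0,2\}$. These equations read

$$c_S-\sum_{S'}\mathbb E[1_F\chi_S\chi_{S'}]\,c_{S'}=\mathbb E[1_F\chi_S].$$

There are at most $K^2$ unknowns and $K^2\omega\le1/2$, so there is a solution with $|c_S|\le2\omega$.

Thus $1+U\ge0$, and every Fourier coefficient of $U$ is $O(K^32^{-K})$. Those of degree below four vanish, since $U$ is even. Averaging also over types gives

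$$\alpha\,\mathbb EU^2\le\frac\lambda K\Big[1+\varepsilon+\varepsilon\sum_{t\ge1}e^{-t\varepsilon(1-1/K)}+Ke^{-T\varepsilon(1-1/K)}+o_K(1)\Big]\le\frac\lambda K\big(2+\varepsilon+o_K(1)\big).\tag{5}$$

For large $K$ this is at most $(1-\varepsilon)\ln2$.

*Second moment.* Let $W_\sigma$ be the product of $1+U$ over the tuples, and let $W$ be its average over $\sigma\in\mathcal B$. Then $\mathbb EW=1$.

For $\sigma,\tau\in\mathcal B$, let $q_t\in[-1,1]$ be their overlap in type $t$, and put $q=\sum_t\pi_t|q_t|$. We have $\mathbb E[W_\sigma W_\tau]=e^{Nf}$, where $f=\alpha\,\mathbb E[U(\sigma)U(\tau)]$ for one random tuple.

Take $\sigma,\tau$ independent and uniform in $\mathcal B$. Choose $\varepsilon'>0$, depending only on $\varepsilon$, so that

$$\mathbb P(q>1-\varepsilon')\le2^{-(1-\varepsilon/2)N}$$

for large $N$. This is possible because the event places $\tau$ within distance $\varepsilon'N/2$ of one of $2^{T+1}$ assignments. Since $f\le\alpha\,\mathbb EU^2$, Eq. (5) shows that these pairs contribute $o(1)$ to $\mathbb EW^2$.

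For $q\le1-\varepsilon'$ and large $K$, Fourier expansion gives

$$f\le\alpha\,O(K^64^{-K})\sum_{k\ge4}\binom Kk q^k\le O(K^{10})\Big(\frac{1+q}2\Big)^Kq^4\le\frac{q^4}8.$$

Hoeffding's exponential bound for sampling without replacement, with a union bound over the signs of the $q_t$, gives

$$\mathbb P(q\ge z)\le2^{T+1}e^{-Nz^2/4}.$$

The variable $q$ takes at most $N+1$ values. So the range $N^{-1/3}<q\le1-\varepsilon'$ contributes $o(1)$, and the range $q\le N^{-1/3}$ contributes at most $1+o(1)$. Hence $\mathbb EW^2\to1$, and $W\ge1/2$ w.h.p.

*Counting.* By Markov's inequality, w.h.p. $\sum_\sigma W_\sigma^2\le N|\mathcal B|e^{\alpha N\mathbb EU^2}$. Cauchy–Schwarz and (5) then give

$$\#\{\sigma:W_\sigma>0\}\ge\frac{|\mathcal B|}{4N}\,e^{-\alpha N\mathbb EU^2}\ge2^Ne^{-3\lambda N/K}.$$

Finally, read a $K$-SAT instance as an NAE-SAT instance, whose parameter is at most $2\lambda$. Every NAE solution is a SAT solution, and its SAT-critical constraints are NAE-critical. This proves the assertion for $K$-SAT. ∎

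**Proof of Proposition 4(b).** For large $K$, a coloring with $|m|>2/K$ is a solution with probability at most

$$\exp\Big[-\frac{\lambda N}{2K}\Big(1+\frac2K\Big)^K+o(N)\Big]\le e^{-3.5\lambda N/K}.$$

Apply Markov's inequality and compare with part (a). ∎

**Proof of Lemma 9.** Put $\kappa=e^{-3(x+1)}$ and $Y=20/\kappa\ge2x$. By Proposition 4(b) we may assume $|m|\le2/K$.

Suppose a legal sequence of length $Yn$ has fewer than $xn$ variables of one color. Enlarge these to a set $S_1$ of $xn$ variables of that color. Take a set $S_0$ of $(Y-x)n$ variables of the other color from the sequence. Every constraint critical for a variable of $S_0$ must meet $S_1$.

For a fixed coloring and fixed sets, this has probability at most

$$\exp\Big[-(Y-x)n\lambda\Big(1-\frac{2(x+1)}K\Big)^{K-1}+o(N)\Big]\le e^{-Yn\lambda\kappa/2}.$$

There are at most $(eK)^{Yn}$ pairs of sets. Choose $C(x)$ so that $\ln(eK)\le\lambda\kappa/4$. The expected number of offending colorings is then at most $2^Ne^{-5\lambda N/K}$. By Proposition 4(a) and Markov's inequality, they form a vanishing fraction of the white solutions w.h.p. ∎
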